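# Static & Dynamic Appointment Schedules: A Short Proof of the Comparison Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Cheng, Chandrasekher, and Walrand proved that an explicit warning time schedule has expected cost no larger than that of any static appointment schedule, provided that job durations are independent, overtime is free, and the lead time does not exceed certain quantiles of the durations. This paper proves their theorem, under the same hypotheses, from one sample path inequality: for each customer, the dynamic cost is at most the static cost plus a term of mean zero. The proof needs no Jensen's inequality, no newsvendor theorem, and no auxiliary optimization problem. It also gives an exact formula for the savings. A three-job example shows that without the condition on the lead time, every warning time schedule can be strictly worse than a static one.**

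## I. Introduction

An agent serves $n$ customers in a fixed order, and each job takes a random amount of time. A customer who is called too early must wait, while one who is called too late leaves the agent idle. A static schedule fixes all arrival times in advance. In the dynamic scheme of Cheng, Chandrasekher, and Walrand [2], a customer is instead notified during an earlier job and arrives a fixed lead time later. Their main guarantee [2, Theorem 2] says that, for independent durations, no overtime cost, and a short enough lead time, a particular dynamic schedule does at least as well as every static one.

### A. Our Contribution

We give a direct proof of this guarantee. The original proof passes through a chain of optimization problems. It replaces the start times by their means using Jensen's inequality, changes variables, and relaxes a constraint. It then solves the relaxed problem by a cited newsvendor theorem, converts the solution to warning times, and truncates these at the job durations.

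We compare the two schedules one customer at a time, and we minimize nothing. The cost of a customer is the larger of two linear functions. We select one of them according to whether the preceding job exceeds its quantile. The selected slope has mean zero and is independent of the earlier jobs, so the static schedule drops out on taking expectations. The only fact used from probability is that the mean of a product of independent integrable variables is the product of their means.

Two further results follow the proof and are not needed for it:

1) **Exact savings:** Under the same hypotheses, we compute the difference in expected cost from any static schedule of finite expected cost.
2) **Longer lead times:** It is asked in [2, Section V] whether the dynamic scheme outperforms the static one for every lead time. We show by example that it need not.

The other theorem of [2] applies a convergence bound of Shamir and Zhang to the static problem. It plays no part in the comparison, and we do not revisit it.

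### B. Related Work

The closest work is [2]. We take from it the model, the schedule, and two observations: a job's duration is independent of its start time, and truncating the warning time at the end of the preceding job does not increase the customer's cost.

The link between appointments and the newsvendor problem goes back to Weiss [7]. Jafarnia-Jahromi and Jain [3], in bounding static costs, show that the optimal newsvendor cost cannot fall when an independent variable is added to a duration, and cannot rise when a duration is truncated from below. In that spirit, one could shorten the proof in [2] by conditioning on the start time in place of using Jensen's inequality. That route still needs the optimality of the newsvendor quantile as a separate input, which ours does not. Mahes, Mandjes, Boon, and Taylor [5] use dynamic programming to study a different adaptive model, in which each arrival is scheduled at the moment of the previous one.

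The device we use is classical. Our two-valued slope is, up to scale, the usual subgradient of the quantile loss; see Koenker [4]. Multipliers of conditional mean zero appear in the stochastic programming duality of Rockafellar and Wets [6], and Brown and Smith [1] construct such penalties from gradients. What we add is the observation that one such multiplier per customer carries out the entire comparison in [2].

### C. Paper Organization

Section II recalls the static model. Section III recalls the dynamic model, proves the theorem, and computes the savings. Section IV gives the example with a longer lead time.

## II. Static Appointment Scheduling

The job durations $X_1,\dots,X_n$ are nonnegative continuous random variables. A static schedule is a deterministic vector $\mathbf a=(a_1,\dots,a_n)$ of arrival times with $a_1=0$. Job $j$ starts at $S_j$ and ends at $Y_j$, where

$$S_1:=0,\qquad S_j:=\max(Y_{j-1},a_j),\qquad Y_j:=S_j+X_j.$$

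Waiting is charged at rate $\alpha\ge0$, idling at rate $\beta\geq 0$, and overtime past time $d$ at rate $\gamma\ge0$. Write $u^+=\max(u,0)$ and

$$\ell(u):=\alpha u^+ +\beta(-u)^+=\max(\alpha u,-\beta u).$$

The total cost is

$$C:=\sum_{j=2}^n \ell(Y_{j-1}-a_j)+\gamma(Y_n-d)^+.$$

We call the $j$th summand the *cost of customer $j$*. It covers that customer's wait and the idle period just before job $j$.

## III. Dynamic Appointment Scheduling

Fix a lead time $T\ge0$. A dynamic schedule assigns to each customer $j\ge2$ an earlier job $K(j)\in\{1,\dots,j-1\}$, nondecreasing in $j$, and a warning time $w_j$. The customer arrives at

$$R_j:=S_{K(j)}+\min(X_{K(j)},w_j)+T.$$

The warning time must satisfy $w_j\ge-T$ if $K(j)=1$, and $w_j\ge0$ otherwise. Start times, end times, and costs are as in Section II, with $R_j$ in place of $a_j$.

### A. Properties

**Definition III.1** (The schedule of [2]). *The simple K-mapping is $K(j)=j-1$. For $j\ge2$, let $\hat a_j\geq 0$ satisfy*

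$$\Pr(X_{j-1}\le \hat a_j)=\frac{\alpha}{\alpha+\beta}. \tag{1}$$

*The schedule $\hat{\mathbf w}$ uses the simple K-mapping with $\hat w_2:=\hat a_2-T$ and $\hat w_j:=(\hat a_j-T)^+$ for $j>2$.*

As in [2], this definition presumes that $\alpha+\beta>0$ and that (1) has a solution. A solution always exists when $\alpha,\beta>0$, and any solution may be used.

Let $\widehat{OPT}_{simple}$ be the expected cost of $\hat{\mathbf w}$. Let $OPT_{static}$, $OPT_{simple}$, and $OPT_{dynamic}$ be the infima of the expected cost over static schedules, dynamic schedules with the simple K-mapping, and all dynamic schedules, respectively.

**Theorem 1** ([2, Theorem 2]). *Suppose that $\gamma=0$, the durations are independent, and $T\le\hat a_j$ for all $j>2$. Then*

$$OPT_{static}\ \ge\ \widehat{OPT}_{simple}\ \ge\ OPT_{simple}\ \ge\ OPT_{dynamic}.$$

*Proof.* The last two inequalities hold by definition. For the first, fix a static schedule of finite expected cost and a customer $j\ge2$. Put $X=X_{j-1}$, $q=\hat a_j$, and $B=a_j-S_{j-1}$, where $S_{j-1}$ is the static start time. The static cost of customer $j$ is $\ell(X-B)$. Since $\hat w_j=q-T$, the cost of customer $j$ under $\hat{\mathbf w}$ is $\ell(U)$, where

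$$U=X-\min(X,q-T)-T=\max(X-q,-T).$$

Let $g=\alpha$ if $X>q$, and $g=-\beta$ otherwise. On every sample path,

$$\ell(U)\ \le\ g\cdot(X-q)\ \le\ \ell(X-B)+g\cdot(B-q). \tag{2}$$

The left inequality holds because $U=X-q$ when $X>q$, and $X-q\le U\le0$ otherwise. The right inequality is $gu\le\max(\alpha u,-\beta u)$ at $u=X-B$.

By (1), $\mathbb E[g]=0$. Also $B$ depends only on $X_1,\dots,X_{j-2}$, so it is independent of $g$. Hence the last term of (2) has mean zero. (If $\alpha>0$, finite expected cost makes the wait $S_{j-1}-a_{j-1}$, and thus $B$, integrable. If $\alpha=0$, then $g=0$ almost surely.) Therefore $\mathbb E[\ell(U)]\le\mathbb E[\ell(X-B)]$, and summing over $j$ finishes the proof. □

The newsvendor lemma on which the original proof relies comes out as a special case. For $n=2$ and $T\ge\hat a_2$ we have $U=X_1-\hat a_2$, so the theorem says that $\hat a_2$ is an optimal static appointment time.

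### B. Exact Savings

The slack in (2) measures how much the dynamic schedule saves.

**Corollary III.2.** *Under the hypotheses of Theorem 1, let $\mathbf a$ be a static schedule whose cost $C$ has finite mean. Put $B_j=a_j-S_{j-1}$, and let $E_j$ be the event that $\min(B_j,\hat a_j)<X_{j-1}\le\max(B_j,\hat a_j)$. Then*

$$\mathbb E[C]-\widehat{OPT}_{simple}=\sum_{j=2}^n\mathbb E\Big[\beta(\hat a_j-T-X_{j-1})^+ +(\alpha+\beta)\,|X_{j-1}-B_j|\,\mathbf 1_{E_j}\Big].$$

*Proof.* The slack in the left inequality of (2) is $\beta(q-T-X)^+$. The slack in the right one is $(\alpha+\beta)(B-X)^+$ if $X>q$, and $(\alpha+\beta)(X-B)^+$ otherwise. In both cases it equals $(\alpha+\beta)|X-B|\mathbf 1_{E_j}$. Add the two slacks, take expectations using $\mathbb E[g\cdot(B-q)]=0$, and sum over $j$. □

The first term is the idle cost saved by notifying a customer as soon as a short job ends. The second is what the static schedule pays because the time $B_j$ it leaves for job $j-1$ differs from $\hat a_j$.

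## IV. An Example with a Longer Lead Time

The condition on $T$ cannot be dropped from Theorem 1, even if the K-mapping and the warning times are chosen optimally.

**Proposition IV.1.** *Let $n=3$, $\alpha=15$, $\beta=1$, $\gamma=0$, and $T=1$. Let the durations be independent, with $X_1,X_3$ uniform on $[0,1]$ and $X_2$ uniform on $[1/2,3/4]$. Then*

$$OPT_{static}\le\frac58<\frac{27}{32}\le OPT_{dynamic}.$$

*Proof.* Under the static schedule $(0,1,7/4)$ nobody waits, and the expected idle time is $1/2+1/8=5/8$.

Now take any dynamic schedule and put $r=\min(1,1+w_2)\in[0,1]$. Either $w_2<0$ and $R_2=r$, or $w_2\ge0$ and $R_2\ge r=1\ge X_1$. In both cases the expected cost of customer 2 is at least

$$\mathbb E[\ell(X_1-r)]=\frac{15(1-r)^2+r^2}{2}\ge\frac{15}{32}. \tag{3}$$

**Case 1:** $K(3)=2$. Then $R_3\ge S_2+1$, so the agent idles for at least $1-X_2$ before job 3. This has mean $3/8$, and the total expected cost is at least $15/32+3/8=27/32$.

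**Case 2:** $K(3)=1$. Then $R_3\le X_1+1$ and $Y_2\ge r+1/2$. Thus customer 3 waits at least $(r-1/2-X_1)^+$, which has mean $s^2/2$ for $s=(r-1/2)^+$. Since $(1-r)+s\ge1/2$, the equality in (3) shows that the total expected cost is at least

$$\frac{15}{2}\big[(1-r)^2+s^2\big]\ge\frac{15}{2}\cdot\frac18=\frac{15}{16}>\frac{27}{32}.\qquad\square$$

In this example $\hat a_3=47/64<T$, and all other hypotheses of Theorem 1 hold.

## V. Conclusion

With independent durations, no overtime cost, and $T\le\hat a_j$ for $j>2$, the comparison theorem of [2] follows by taking expectations in (2). The comparison holds for each customer separately, and the slack in (2) gives the savings exactly. For longer lead times, a static schedule can beat every warning time schedule. Like the original theorem, our argument leaves aside the case $\gamma>0$, where the cost contains a term that does not split among the customers.
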